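# Long chains force polynomial worst-case gaps in every compact formulation of kidney exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kidney exchange programs choose transplants by integer programming, and they rely on relaxations being close to the true optimum. Anderson, Ashlagi, Gamarnik, and Roth strengthened the relaxation for unbounded chains with cuts from the traveling salesman problem. We limit how far any such strengthening can go in the worst case. We fix the maximum cycle length and allow every linear or semidefinite formulation of polynomial size. Its constraints may depend arbitrarily on the compatibility graph, but not on the priority weights. When the weight of a transplant depends only on the patient, the best integrality gap attainable on all $n$-node pools is $n^{1/2+o(1)}$. When it can also depend on the donor, there are pools on which every such formulation has gap at least $n^{7/13-o(1)}$. Both lower bounds are unconditional and use one altruistic donor and 0/1 weights. With an arbitrarily small loss in the exponent, they extend to formulations of size $2^{n^\delta}$ for some $\delta>0$.

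kidney exchange | long chains | extended formulations | integrality gap | longest directed path

A patient whose willing donor is incompatible can obtain a kidney through a short cycle of exchanges, or through a chain started by a nondirected donor (NDD). Chains need not be performed simultaneously, so they can be long, and there are too many to list. Anderson et al. (1) handled them with edge variables and the cut constraints of the prize-collecting traveling salesman problem (PC-TSP). They proved that this formulation is stronger than one that merely forbids long cycles. Other compact formulations followed (2).

If every exchange has bounded length, the relaxation with one variable per exchange has bounded integrality gap (3). Ref. 1 suggests that this guarantee is lost with unbounded chains, pointing to the $n^{1-\varepsilon}$ hardness of approximating the longest directed path (4). That evidence is conditional, and it does not cover formulations tailored to a pool by unlimited preprocessing. In fact, an argument of Feige and Jozeph (5), put in linear programming form in ref. 6, gives such a formulation of linear size with gap $2\sqrt n$ for patient weights. This raises two questions. Can $\sqrt n$ be improved? Does it remain attainable for the general edge weights of ref. 1? For formulations of polynomial size, we show that the exponent cannot be improved and that it is not attainable for edge weights.

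Unconditional limits on formulations originate with Yannakakis (7), and exact formulations of the traveling salesman problem must be large (8). A gap of $n^{1-\varepsilon}$ is known for clique when one formulation must serve all graphs and the objective has negative coefficients (9). Less is known for a fixed graph with nonnegative weights. For stable set, Bazzi et al. (6) excluded constant gaps at polynomial size. Pelleriti and Pokutta (10), building on Kothari and Lin (11), showed that constant gaps require exponential size. We know of no earlier bound of this kind for approximating kidney exchange or the maximum-weight directed path.

Our analytic tool is the rank theorem of ref. 10. Our contribution is to construct pools to which it applies with polynomial gaps. The difficulty is that a chain may stop anywhere and may take shortcuts wherever two intended routes meet, so it can ignore a gadget meant to constrain it. As in ref. 4, we use the switch of Fortune, Hopcroft, and Wyllie (12), which constrains a chain that has to come back. To pass the exponent $1/2$, we add a gadget that sends information into such a constrained region without opening a shortcut.

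We first define formulations and their gaps. We then describe the constructions for patient weights and for edge weights, and draw the consequences for the PC-TSP formulation. The proofs are in *Supporting Information*.

> **Significance.** Much work on kidney exchange seeks formulations with tighter relaxations. We prove that once chains are unbounded, no polynomial-size linear or semidefinite formulation written independently of the priorities is accurate on all pools. We determine the worst-case exponent for patient priorities, and show that donor-specific priorities are strictly harder.

## KEP and Its Formulations

A *pool* for the kidney exchange problem (KEP) is a directed graph on $n$ nodes. Each node is either a patient–donor pair or an NDD, and NDDs have no incoming edges. A *solution* is a node-disjoint collection of cycles with at most $k$ nodes and paths starting at NDDs. Throughout, $k\ge2$ is fixed and chain length is unbounded.

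For nonnegative edge weights $w$, let $\mathrm{OPT}(w)$ be the largest weight of a solution. We speak of *patient weights* if $w_e$ depends only on the head of $e$.

**Definition 1** (6, 10, 13). A *formulation* for a pool consists of:

- a set $Q$ in a real space of any dimension, defined by affine equations together with either linear inequalities or a linear matrix inequality;
- a point $x^S\in Q$ for every solution $S$;
- for every allowed weight vector $w$, an affine function $L_w$ with $L_w(x^S)=w(S)$ for all $S$.

Its *size* is the number of inequalities, or the order of the matrix. Its *relaxation value* is $Z(w)=\sup_Q L_w$. Its *gap* is the least $\alpha$ such that $Z(w)\le\alpha\,\mathrm{OPT}(w)$ for all allowed $w$.

The set $Q$ and the points $x^S$ do not depend on $w$. We put no limit on the coefficients, or on the time needed to find them.

## Recursive Construction for Patient Weights

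Call a gadget *locked* if any path that passes through it, from entry to exit, and collects weight must behave according to a single input of a Boolean circuit. A path that stops inside need not obey the circuit.

Our basic gadget has $q$ stages, with $q$ options at each stage. The circuit requires the chosen options to be the values of a polynomial of degree less than $d$ over a field of order $q$. The weights reward the values of a polynomial of degree exactly $d$. A path passing through therefore collects at most $d$ rewards, although no small formulation can always certify a bound of $q/4$.

A path that stops inside might collect all $q$ rewards. To make this unimportant, we replace each option by another copy of the gadget and repeat, in the spirit of the self-improvement arguments of refs. 4 and 14. The chain can stop inside only one copy at each depth.

**Theorem 1.** *(i) Every pool has a linear formulation of size $O(n)$ with gap at most $2\sqrt n$ for patient weights. Every pool with $m$ edges has one of size $O(m)$ with gap at most $2\sqrt m$ for edge weights.*

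*(ii) For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $n$. Some pool with $n$ nodes, at most $n$ edges, and one NDD forces every linear or semidefinite formulation of size at most $2^{n^\delta}$ to have gap at least $n^{1/2-\varepsilon}$ for 0/1 patient weights.*

Part *i* is the argument of refs. 5 and 6, included for comparison. Part *ii* shows that both of its exponents are optimal.

## Cylinder-Based Construction for Edge Weights

By Theorem 1, a gap well beyond $\sqrt n$ requires many more edges than nodes. The recursive construction is wasteful in this respect, because it makes a separate copy of a gadget for every option. We would like a single *module* to serve all options, with the option $\sigma$ indicated by the entrance the chain uses. However, a lock needs a unique entry and a unique exit, and a path that passes through a unique entry no longer reveals where it came from.

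The following graph resolves this conflict. For $\gamma\ge3$, the *cylinder* $C_\gamma$ has the nodes $(x,y)\in\mathbb Z_\gamma^2$ with $x\ne y$. It has the edges $(x,y)\to(x+1,y)$ and $(x,y)\to(x,y+1)$ whenever both ends are nodes. Its *outer rim* consists of the nodes with $y-x=1$, and its *inner rim* of those with $y-x=-1$. *Row* $\sigma$ and *column* $\sigma$ are the disjoint paths

$$(\sigma,\sigma+1),(\sigma,\sigma+2),\dots,(\sigma,\sigma-1)\quad\text{and}\quad(\sigma+1,\sigma),(\sigma+2,\sigma),\dots,(\sigma-1,\sigma).$$

**Lemma 1.** *If a path from the outer rim to the inner rim and a path from the inner rim to the outer rim are node-disjoint, then they are row $\sigma$ and column $\sigma$ for the same $\sigma$.*

Thus a chain that crosses the cylinder and returns leaves an exact record of $\sigma$, which a circuit on the inner side can read. Planarity has been used before to obstruct disjoint directed paths (15). Here the surviving pairs of paths carry the information.

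Inside the module, different values of $\sigma$ select different induced matchings in one dense graph. For this we use the squared-distance method of Behrend (16), along the lines of Alon, Moitra, and Sudakov (17). With a parameter $T$, and ignoring factors $T^{o(1)}$, the pool has three levels:

| Level | Contents | Nodes | Weight bound for a path passing through | Weight bound for any path |
|---|---|---|---|---|
| Module | $T^3$ entrances | $T^6$ | $d$ | $T^4$ |
| Block | $T^3$ modules | $T^9$ | $d^2$ | $T^3d+T^4$ |
| Pool | $T^4$ blocks | $T^{13}$ | $T^4d^2$ | $3T^4d^2$ |

Every small formulation has relaxation value above $T^{11}/4$ for some choice of the weights.

**Theorem 2.** *For all large $n$ and all $1\le s\le n^{1/7}$, there is a pool with $n$ nodes and one NDD on which every linear or semidefinite formulation of size at most $2^s$ has gap at least*

$$n^{7/13-o(1)}/s^2$$

*for 0/1 edge weights. The $o(1)$ term does not depend on $s$.*

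In particular, even formulations of size $2^{n^{1/53}}$ have gap larger than $\sqrt n$ by a power of $n$ on such pools.

## Understanding the Limits of the PC-TSP Formulation

By the max-flow min-cut theorem, the PC-TSP cut constraints for a given patient can be replaced by one auxiliary flow from the NDDs to that patient. For fixed $k$, the relaxation of ref. 1 is therefore equivalent to a formulation of polynomial size, and both lower bounds apply to it. They continue to apply after adding polynomially many valid inequalities and auxiliary variables, or a constant number of rounds of the Sherali–Adams or sum-of-squares hierarchy on the flow formulation. They do not cover branching, or cuts chosen after seeing the weights.

Our pools have no cycle with at most $k$ nodes. Their solutions are just the paths from one root, so the theorems hold equally for the rooted maximum-weight directed path problem. The formulation with one variable for every chain is exact on these pools. The whole gap is thus the price of a small description.

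## Conclusion

For patient weights, the best worst-case gap of a polynomial-size formulation is $n^{1/2+o(1)}$. For edge weights it is at least $n^{7/13-o(1)}$. We do not determine the latter exponent. Deleting the edges that occur in no solution and allowing at most $n$ transplants gives the trivial upper bound $n$. Our pools are artificial, so the bounds do not conflict with the good performance on clinical data reported in ref. 1.

# Supporting Information

All paths are simple and directed. We construct loopless graphs with one NDD and analyze only the paths from that NDD. At the end, each other node is replaced by a path of $k$ nodes, with incoming edges attached to its first node and outgoing edges to its last. The new edges have weight zero. This removes all cycles with at most $k$ nodes, preserves the achievable chain weights, and multiplies the size by at most a constant. We then add isolated pairs to reach exactly $n$ nodes.

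## Locking a Graph

A *labeled graph* is a directed graph $H$ with a source and a sink, together with a Boolean circuit of fan-in at most two. Some edges are labeled by gates. A path is *open* for an input of the circuit if all gates labeling its edges evaluate to 1. A path in a larger graph *traces* a path of $H$ if it visits the same nodes of $H$, in the same order, and uses the same unlabeled edges of $H$.

**Lemma S1.** *Let $c\ge1$ be the number of gates plus the number of labeled edges. There is a graph $\mathrm{Lock}(H)$, with an entry and an exit, such that:*

*(a) every entry–exit path either avoids the nodes of $H$ or traces a source–sink path that is open for some input;*

*(b) every source–sink path that is open for some input is traced by an entry–exit path.*

*The graph is obtained by subdividing the labeled edges and adding $O(c)$ nodes and edges. The only other new edges at nodes of $H$ are one into the source and one out of the sink. The construction does not depend on the unlabeled edges.*

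*Proof.* We first express the circuit by conflicts between edges. In front of the source, place a sequence of stages, each consisting of parallel edges.

- For every gate, including each input bit, one stage has two edges, which declare its value to be 0 or 1.
- For every noninput gate, one stage has an edge for each row of its truth table. This edge conflicts with every declaration that contradicts the row.

Each labeled edge of $H$ conflicts with the declaration that its gate is 0. A path from the first stage to the sink that contains no conflicting pair declares a correct evaluation of the circuit, and continues along a path open for that input. Conversely, every open source–sink path extends to such a conflict-free path.

Subdivide these edges so that there are no parallel edges and no edge lies in two conflicts. Number the conflicts $1,\dots,m$, where $m=O(c)$.

We now enforce the conflicts with the switch of ref. 12. Add nodes $b_0,\dots,b_m$ and $a_0,\dots,a_m$, an edge from $b_m$ to the first stage, and an edge from the sink to $a_m$. The entry is $b_0$ and the exit is $a_0$. For the $j$th conflict $\{e_0,e_1\}$, add six new nodes $u_i,v_i,v_i'$ for $i=0,1$, with the edges

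$$b_{j-1}\to u_i\to a_{j-1},\qquad u_{1-i}\to v_i\to b_j,\qquad a_j\to v_i'\to u_i.$$

Replace $e_i$ by the path $\mathrm{tail}(e_i)\to v_i\to v_i'\to\mathrm{head}(e_i)$.

For (a), take an entry–exit path that meets $H$. We show by induction on $j$ that it has a subpath from $b_j$ to $a_j$ containing all of its nodes of $H$. Consider the subpath from $b_{j-1}$ to $a_{j-1}$.

- Its second node and its second-to-last node both lie in $\{u_0,u_1\}$. They differ, because the subpath meets $H$. Call them $u_{1-i}$ and $u_i$, respectively.
- The only available successor of $u_{1-i}$ is $v_i$, and the only available predecessor of $u_i$ is $v_i'$.
- The successor of $v_i$ is $b_j$ or $v_i'$. The latter would complete the subpath without meeting $H$, so it is $b_j$.
- The predecessor of $v_i'$ is therefore $a_j$.

This completes the induction. Between $b_m$ and $a_m$, only the nodes $v_{1-i}$ and $v'_{1-i}$ of this switch remain available. They can be used only as the subdivided edge $e_{1-i}$. So this part of the path is conflict-free, which proves (a).

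For (b), take a conflict-free path, and in each conflict choose an edge $e_i$ that it does not use. Pass through that switch by $b_{j-1},u_{1-i},v_i,b_j$ on the way in, and by $a_j,v_i',u_i,a_{j-1}$ on the way out. ∎

## Weights That Small Formulations Overestimate

We use two known results.

*Factorization* (ref. 13; Theorem 2.4 of ref. 10). Suppose a formulation of size $r$ has $Z(w)\le\theta$ for all $w$ in some family. Then the matrix $(\theta-w(S))_{w,S}$ has nonnegative rank at most $r+1$ in the linear case, and positive semidefinite rank at most $r+1$ in the semidefinite case.

*Rank bound* (Main Theorem 1 of ref. 10). There are absolute constants $c_1,c_2>0$ with the following property. Let $x,y$ be uniform on finite sets, and let $D\ge1$. Suppose each of the strings $\phi(x),\psi(y)\in\{-1,1\}^m$ is uniform on every set of at most $2D$ coordinates. Let $M_{xy}=F_y(\phi(x))\in[0,1]$, where each $F_y$ is a polynomial of degree at most $D$. If $\mathbb E_y(T_{\rho^2}F_y)(\psi(y))\le-\eta$ for some $0<\rho<1$ and $\eta>0$, then

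$$\eta\exp\!\big(c_1D(1-\rho)^{3/2}\big)\le c_2\min\{\operatorname{rank}_+M,(\operatorname{rank}_{\rm psd}M)^2\}.\qquad\textbf{[S1]}$$

Here $T_{\rho^2}$ averages over independent flips of the coordinates, each with probability $(1-\rho^2)/2$.

As in ref. 10, low-degree polynomials supply the independence. Let $\mathbb F_1,\dots,\mathbb F_h$ be fields of characteristic two, with orders $q_1,\dots,q_h$ and $\prod_jq_j=2^L$. Let $p=(p_1,\dots,p_h)$ range over tuples of polynomials of degree less than $d$ over these fields. Let $f=(f_1,\dots,f_h)$ range over tuples of monic polynomials of degree $d$. Write $\operatorname{agr}(f_j,p_j)$ for the number of points of $\mathbb F_j$ at which the two polynomials agree. Since $f_j-p_j$ has degree exactly $d$,

$$\operatorname{agr}(f_j,p_j)\le d.\qquad\textbf{[S2]}$$

**Lemma S2.** *There is an absolute constant $C\ge2$ with the following property. Let $s\ge1$, and let $d$ be even with $CsL^{3/2}\le d\le\min_jq_j/4$. Suppose a pool has solutions $S_p$ and weight vectors $w_f$ such that, for some $R>0$,*

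$$w_f(S_p)=R\prod_j\operatorname{agr}(f_j,p_j)\quad\text{for all }f,p.$$

*Then every formulation of size at most $2^s$ has $Z(w_f)>R\,2^L/4$ for some $f$.*

*Proof.* Suppose not, and put

$$M_{fp}=\tfrac14-2^{-L}\prod_j\operatorname{agr}(f_j,p_j).$$

By Eq. **S2** the entries lie in $[0,1]$. By factorization, the minimum in Eq. **S1** is at most $(2^s+1)^2$.

Let $\phi(f)$ and $\psi(p)$ list all values of the respective polynomials in binary, with bits written as signs. For either kind of random polynomial, the values at any $d$ points are independent and uniform. Both strings are therefore uniform on every $d$ coordinates.

Each tuple $(t_1,\dots,t_h)\in\prod_j\mathbb F_j$ specifies $L$ coordinates, namely those recording the value of polynomial $j$ at $t_j$ for $j=1,\dots,h$. Let $F_p(z)$ be $1/4$ minus the fraction of tuples for which $z$ equals $\psi(p)$ on all these coordinates. Then $F_p$ has degree at most $L\le d/2$, and $F_p(\phi(f))=M_{fp}$.

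Take $\rho=1-1/(2L)$. Each coordinate is flipped with probability at most $1/(2L)$, so any $L$ coordinates are all unchanged with probability at least $1/2$. Hence $(T_{\rho^2}F_p)(\psi(p))\le-1/4$. Eq. **S1** with $D=d/2$ gives

$$\exp\!\big(c_1Cs/2^{5/2}\big)\le4c_2(2^s+1)^2,$$

which is false when $C$ is a sufficiently large constant. ∎

## Proof of Theorem 1

*Part i.* Let the ground set be the patients or the edges, and let $U$ be its size. While some solution contains more than $\sqrt U$ remaining elements, remove those elements. This happens at most $\sqrt U$ times, so the removed elements have total weight at most $\sqrt U\,\mathrm{OPT}(w)$ for every $w$.

Use a variable in $[0,1]$ for each element, fixed to zero if the element occurs in no solution. Require the variables of the remaining elements to sum to at most $\sqrt U$. Every solution satisfies these constraints. Each element that is not fixed to zero has weight at most $\mathrm{OPT}(w)$. Thus $Z(w)\le2\sqrt U\,\mathrm{OPT}(w)$.

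*Part ii.* We may assume $\varepsilon<1/2$. Fix an integer $h>1/\varepsilon$, and put $\delta=\varepsilon/(4h)$. Let $q$ be a power of two, let $2\le d\le q/4$, and identify the field of order $q$ with $\{0,\dots,q-1\}$.

Let $G_0$ be a single node, serving as both entry and exit. Given $G_{j-1}$, form $H_j$ from nodes $c_0,\dots,c_q$ and a copy of $G_{j-1}$ for each pair $(t,v)$ of field elements. The source is $c_0$ and the sink is $c_q$. The circuit takes as input a polynomial $p$ of degree less than $d$. Add an edge from $c_t$ to the entry of copy $(t,v)$, labeled by the test $p(t)=v$. Add an unlabeled edge from the exit of that copy to $c_{t+1}$. Put $G_j=\mathrm{Lock}(H_j)$.

The pool consists of $G_h$ and an NDD with an edge to its entry. Each circuit has size $q^2(\log q)^{O(1)}$. Since $h$ is fixed, the pool has $q^{2h}(\log q)^{O(1)}$ nodes and edges.

Define $w_f$ recursively. In $G_0$ the patient has weight one. In $G_j$, the $q$ copies $(t,f_j(t))$ receive the weights defined for $G_{j-1}$, and all other patients have weight zero. By Lemma S1(b), there is a chain $S_p$ that follows the polynomial $p_j$ in every copy of $G_j$ it visits. Its weight is $\prod_j\operatorname{agr}(f_j,p_j)$.

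By Lemma S1(a), Eq. **S2**, and induction, every entry–exit path of $G_j$ has weight at most $d^j$. Let $A_j$ be the largest weight of any path starting at the entry of $G_j$. Such a path enters each copy of $G_{j-1}$ at most once. It leaves each copy it enters through the exit, except possibly the last. Only $q$ copies carry weight, so

$$A_j\le qd^{j-1}+A_{j-1},\qquad A_0=1.$$

Hence $\mathrm{OPT}(w_f)\le qd^h$ for every $f$.

Choose $q$ as large as the size bound permits for a pool with at most $n$ nodes and edges. Then $q=n^{1/(2h)-o(1)}$. Let $d$ be the least even integer at least $Cn^\delta(h\log_2q)^{3/2}$. For large $n$ we have $d\le q/4$. Lemma S2 with $R=1$ shows that the gap is at least

$$\frac{q^h}{4qd^h}=n^{1/2-1/(2h)-h\delta-o(1)}\ge n^{1/2-\varepsilon}.\qquad∎$$

## Proof of Lemma 1

The cylinder is the quotient of the planar grid in the strip $1\le y-x\le\gamma-1$ by the translation $(\gamma,\gamma)$. Lift both paths to the strip. Neither coordinate decreases along an edge. So the lifted inward path $P$ runs from some $(x_0,x_0+1)$ to $(x_1,x_1+\gamma-1)$, with $x_0\le x_1$. The lifted outward path $P'$ runs from some $(y_0-\gamma+1,y_0)$ to $(y_1-1,y_1)$, with $y_0\le y_1$.

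Every lift of the outward path is disjoint from $P$. Choose the lift $P'$ for which

$$y_1-1<x_0<y_1-1+\gamma.$$

Disjoint paths across a planar strip have their ends in the same order on both sides. Applying this to $P$ and $P'+(\gamma,\gamma)$ gives $x_1<y_0+1$. Therefore

$$y_1\le x_0\le x_1\le y_0\le y_1.$$

All four numbers are equal. Thus the first coordinate is constant on $P$, the second is constant on $P'$, and the two constants agree. ∎

## Proof of Theorem 2

Let $\nu$ be a large integer, and put $r=2^\nu$, $T=r^\nu$, and $\gamma=T^3$. Assume $2\le d\le T^2$. We build a family of matchings, then a module, and finally the pool.

### The matchings

Let $I=\{0,\dots,r-1\}^{4\nu}$ and $J=\{0,\dots,2r-1\}^{4\nu}$. Using binary digits, identify $I$ with the field $\mathbb F_1$ of order $T^4$. Split each $v\in\mathbb F_1$ into its two binary halves $v',v''\in\{0,\dots,T^2-1\}$.

A *state* is an integer $\sigma\in\{0,\dots,\gamma-1\}$. Through its base-$r$ digits, padded with zeros, we also regard it as a vector in $I$. Sums, inner products, and norms of vectors are taken over the integers.

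Define a bipartite graph $B$ with left nodes $(i,\alpha,\xi)$ and right nodes $(j,\beta,\eta)$. Here $i\in I$ and $j\in J$, while $\alpha,\beta\in\{0,\dots,12\nu r^2\}$ and $\xi,\eta\in\{0,\dots,T^2-1\}$. A left node and a right node are adjacent when

$$\|j-i\|^2+\alpha-\beta=0.\qquad\textbf{[S3]}$$

The graph $B$ has $T^6\,2^{O(\nu)}$ nodes.

For a state $\sigma$ and any polynomial $p$ over $\mathbb F_1$, call the following nodes *active*:

$$\lambda_i=\big(i,\ 2\langle\sigma,i\rangle+\|\sigma\|^2,\ p(i)'\big),\qquad \mu_i=\big(i+\sigma,\ 2\langle\sigma,i+\sigma\rangle,\ p(i)''\big),\qquad i\in I.$$

For $\lambda_i$ and $\mu_{i^*}$, the left side of Eq. **S3** equals $\|i^*-i\|^2$. The active nodes therefore induce exactly the matching

$$M(\sigma,p)=\{\lambda_i\mu_i:i\in I\}.$$

An edge of this matching determines $i$, $\sigma$, and $p(i)$. Hence

$$|M(\sigma,p)\cap M(\tau,f)|=\begin{cases}\operatorname{agr}(f,p)&\text{if }\sigma=\tau,\\0&\text{otherwise.}\end{cases}\qquad\textbf{[S4]}$$

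### The module

We define a labeled graph $H$. Its circuit takes as input a state $\tau$ and a polynomial $p$ over $\mathbb F_1$ of degree less than $d$. The edges are as follows.

- There are nodes $\ell_0,\dots,\ell_\gamma$, and $\ell_0$ is the source. For each state $\sigma$ there is an unlabeled path $\ell_\sigma\to\mathrm{in}_\sigma\to\mathrm{out}_\sigma\to\ell_{\sigma+1}$. There is also a *bypass* $\ell_\sigma\to\ell_{\sigma+1}$, labeled by the test $\tau=\sigma$.
- Each node $u$ of $B$ becomes an edge $u^-\to u^+$, labeled by the test that $u$ is active for $(\tau,p)$.
- Each edge $\lambda\mu$ of $B$ becomes an unlabeled *prize edge* $\lambda^+\to\mu^-$.
- For every left node $\lambda$ and right node $\mu$, there are unlabeled edges $\ell_\gamma\to\lambda^-$ and $\mu^+\to\lambda^-$, and an unlabeled edge from $\mu^+$ to the sink.

The circuit evaluates $p$ at every $i\in I$, and at $j-\tau$ for every $j\in J$ for which this vector lies in $I$. This takes $|J|\,d\,\nu^{O(1)}$ gates. Each label then takes $\nu^{O(1)}$ further gates. Since $d\le T^2$, the graph $\mathrm{Lock}(H)$ has $T^6\,2^{O(\nu)}$ nodes. Let $b$ be its entry and $a$ its exit.

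The *module* consists of $\mathrm{Lock}(H)$, the cylinder $C_\gamma$, and a node $z$. For every state $\sigma$, add the edges

$$(\sigma,\sigma-1)\to\mathrm{in}_\sigma\to b,\qquad a\to\mathrm{out}_\sigma\to(\sigma+1,\sigma),\qquad(\sigma-1,\sigma)\to z.$$

The node $(\sigma,\sigma+1)$ is called *entrance* $\sigma$. Since $\gamma^2=T^6$, the module has $T^6\,2^{O(\nu)}$ nodes.

**Lemma S3.** *The prize edges on any path from entrance $\sigma$ to $z$ lie in $M(\sigma,p)$ for some $p$ of degree less than $d$. Conversely, for every such $p$ there is a path from entrance $\sigma$ to $z$ whose prize edges are exactly $M(\sigma,p)$.*

*Proof.* Take a path from entrance $\sigma$ to $z$ that contains a prize edge. Its first and last maximal segments in the cylinder are disjoint. The first runs from the outer rim to the inner rim, and the last runs back. By Lemma 1 they are row $\sigma$ and column $\sigma$.

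The part between these segments runs from $\mathrm{in}_\sigma$ to $\mathrm{out}_\sigma$. It contains a prize edge, so it is not the single edge joining these two nodes. It must therefore begin with $\mathrm{in}_\sigma\to b$ and end with $a\to\mathrm{out}_\sigma$.

Let $H^+$ be $H$ together with the cylinder and the edges between the cylinder and the in- and out-nodes, all unlabeled. The subpath from $b$ to $a$ lies in $\mathrm{Lock}(H^+)$. By Lemma S1(a), it traces a source–sink path $P$ of $H^+$ that is open for some input $(\tau,p)$. The path $P$ avoids $\mathrm{in}_\sigma$ and row $\sigma$, because these have already been used.

We claim that $\tau=\sigma$. Represent cylinder coordinates by $0,\dots,\gamma-1$, and put

$$X=\{\ell_0,\dots,\ell_\sigma\}\cup\{\mathrm{in}_x,\mathrm{out}_x:x<\sigma\}\cup\{(x,y)\in C_\gamma:x<\sigma\}.$$

This set contains the source but not the sink. Every edge of $H^+$ that leaves $X$ ends at $\mathrm{in}_\sigma$, ends in row $\sigma$, or is the bypass at $\sigma$. So $P$ uses that bypass, which proves the claim.

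A prize edge $\lambda^+\to\mu^-$ on $P$ is preceded by the labeled edge of $\lambda$ and followed by that of $\mu$. Both nodes are thus active for $(\sigma,p)$, and the edge lies in $M(\sigma,p)$.

For the converse, go from $\ell_0$ to $\ell_\gamma$ in $H$, using the bypass only at $\sigma$. Then traverse the edges of $M(\sigma,p)$ in any order and go to the sink. This path is open for $(\sigma,p)$ and avoids $\mathrm{in}_\sigma$ and $\mathrm{out}_\sigma$. Lemma S1(b) gives a path from $b$ to $a$ that traces it. Put row $\sigma$ and $\mathrm{in}_\sigma$ before that path, and $\mathrm{out}_\sigma$, column $\sigma$, and $z$ after it. ∎

### The pool

Identify the states with the field $\mathbb F_2$ of order $\gamma$. Form a labeled graph with nodes $c_0,\dots,c_\gamma$, source $c_0$, sink $c_\gamma$, and one module for each $t\in\{0,\dots,\gamma-1\}$. Its circuit takes as input a polynomial $p_2$ over $\mathbb F_2$ of degree less than $d$. For all $t$ and $\sigma$, add an edge from $c_t$ to entrance $\sigma$ of module $t$, labeled by the test $p_2(t)=\sigma$. Add an edge from the node $z$ of module $t$ to $c_{t+1}$. No other edge is labeled.

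A *block* is the lock of this graph. Its circuit has $T^6\nu^{O(1)}$ gates, so a block has $T^9\,2^{O(\nu)}$ nodes. The pool consists of an NDD followed by $T^4$ blocks in series, with the exit of each block joined to the entry of the next. It has $T^{13}\,2^{O(\nu)}$ nodes.

For $f=(f_1,f_2)$, let $w_f$ give weight one to the prize edges $M(f_2(t),f_1)$ in module $t$ of every block. All other edges have weight zero.

For $p=(p_1,p_2)$, Lemmas S1(b) and S3 give a chain $S_p$ through all blocks whose prize edges in module $t$ are $M(p_2(t),p_1)$. By Eq. **S4**,

$$w_f(S_p)=T^4\operatorname{agr}(f_1,p_1)\operatorname{agr}(f_2,p_2).\qquad\textbf{[S5]}$$

Now consider an arbitrary chain. Every visit to a module begins at an entrance. The visit ends at $z$ unless the chain stops inside the module, so each module has at most one completed visit. By Lemma S3 and Eqs. **S2** and **S4**, a completed visit to module $t$ collects weight at most $d$. It collects nothing unless it begins at entrance $f_2(t)$.

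Suppose the chain passes through a block from entry to exit. By Lemma S1(a), the entrances it uses are the values of one polynomial $p_2$ of degree less than $d$. At most $d$ of them agree with $f_2$, so the block contributes at most $d^2$.

The chain stops inside at most one block. There, its completed visits contribute at most $T^3d$. Its one possible unfinished visit contributes at most $T^4$, which is the total weight in a module. Therefore

$$\mathrm{OPT}(w_f)\le T^4d^2+T^3d+T^4\le3T^4d^2\quad\text{for every }f.\qquad\textbf{[S6]}$$

Given $n$, choose the largest $\nu$ for which the bound $T^{13}\,2^{O(\nu)}$ on the number of nodes is at most $n$. Since $T=2^{\nu^2}$, we have $T=n^{1/13-o(1)}$. In Lemma S2 take $h=2$, $2^L=T^7$, and $R=T^4$. Let $d$ be the least even integer at least $CsL^{3/2}$. Because $s\le n^{1/7}$ and $1/7<2/13$, we have $d\le T^2\le T^3/4$ for large $n$, as required.

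By Eq. **S5** and Lemma S2, every formulation of size at most $2^s$ has $Z(w_f)>T^{11}/4$ for some $f$. By Eq. **S6**, its gap is at least

$$\frac{T^7}{12d^2}=\frac{n^{7/13-o(1)}}{s^2}.\qquad∎$$
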